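\documentclass[pre,aps,onecolumn,11pt]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\OO}{{\mathcal O}}

\begin{document}

\title{How reliably can identical agents reach a perfect split in the minority game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the minority game with public attendance, $N=2M+1$ identical agents can reach the best split, $M:M+1$, in a mean time of order $\ln\ln N$. We determine how small the probability of not having reached it in $t$ days can be made, when the agents use a common strategy, with independent random numbers and unlimited memory. The answer depends on the least positive integer $q$ that divides neither $M$ nor $M+1$. For fixed $q$, large $N$ and $(\ln\ln N)^2\le t\le N$, the optimal probability is $\exp[-\frac{q-1}{2}\,t\ln t+\OO(t\ln\ln t)]$. For fixed $q$, a failure probability of $1/N$ therefore takes $[2/(q-1)+o(1)]\ln N/\ln\ln N$ days. The lower bound holds for every common strategy. The strategy that attains it uses coin weighing, and assumes that nobody cheats. Win-stay-lose-shift rules need at least of order $\ln N$ days.
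\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

The minority game \cite{cz}, which grew out of the El Farol problem \cite{arthur}, is a standard model of agents who must share a resource without talking to each other. Each day $N=2M+1$ agents choose between two restaurants, and those in the less crowded one win. The number of winners is largest when the two attendances are $M$ and $M+1$. We call this a perfect split.

How soon can identical agents get there? Reents, Metzler and Kinzel \cite{reents} let the losers move with a small fixed probability, which takes a time of order $N^{1/2}$. Dhar, Sasidevan and Chakrabarti \cite{dsc} made the probability depend on the announced attendance. The imbalance then falls to about its square root each day, and the perfect split is reached in a time of order $\ln\ln N$. Mean times of this order were also proved for selfish load balancing by Even-Dar and Mansour \cite{em} and by Berenbrink et al.\ \cite{ber}, and the latter gave a matching lower bound for their own protocols. Later work has treated agents who look further ahead \cite{sd}, and agents with unlimited memory, for whom the perfect split is the first step towards a fair cycle \cite{rd}.

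These times are typical or mean values. Agents who face a deadline need to know something else, namely the probability that the split has not been reached by day $t$. For the rule of \cite{dsc} this decays at best exponentially in $t$, so that a failure probability of $1/N$ costs at least of order $\ln N$ days. It is natural to ask whether a better strategy could give this reliability within $\OO(\ln\ln N)$ days.

In this paper we find the best possible decay, over all strategies common to the agents. It is governed by the integer
\begin{equation}
q(N)=\min\{\,j\ge 1:\ j \text{ divides neither } M \text{ nor } M+1\,\},
\end{equation}
which is always at least $3$. For $q(N)=q$ fixed, $N$ large and $(\ln\ln N)^2\le t\le N$, the optimal failure probability is $t^{-[(q-1)/2+o(1)]t}$. So the rule of \cite{dsc} can be improved, and its exponential tail can be replaced by a faster one without changing the order of the mean time. But at fixed $q$ the time needed for a failure probability $1/N$ comes down only to order $\ln N/\ln\ln N$. To our knowledge, neither bound was known before.

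The role of divisibility is easiest to see when $3$ divides $N$. The agents then fail if the attendance happens to be a multiple of $3$ on every day. One might guess that this has probability about $3^{-t}$ whatever they do. The guess is wrong, because one day's attendance can be made to report on the coin tosses of about $\frac12\log_2t$ different triples of agents. The harder task is to show that nothing more can be gained, although the attendance can take $N+1$ values and $N$ may be enormously larger than $t$.

That divisibility obstructs symmetry breaking is an old idea in distributed computing \cite{angluin}. The closest recent work we know is by Zhang, Combes and Yang \cite{zcy}. They bound error exponents for symmetry breaking over a shared channel, including the task of dividing the users into classes of prescribed sizes. An error exponent describes many rounds at a fixed number of users. We treat the opposite regime $t\le N$, where the decay is not exponential. Our strategy uses the weighing designs of Lindstr\"om \cite{lind} and of Cantor and Mills \cite{cm}. Such methods were used for resolving conflicts on a counting channel in \cite{pip,rv}. The lower bound uses an anti-concentration inequality of the type due to Hal\'asz \cite{halasz}.

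The paper is arranged as follows. Section \ref{sec2} defines the model, states the result, and deals with rules of the win-stay-lose-shift type. Section \ref{sec3} describes the strategy, and Section \ref{sec4} proves the lower bound. Section \ref{sec5} discusses the scope of the result. The anti-concentration inequality is proved in the Appendix.

\section{Definition of the model}
\label{sec2}

There are $N=2M+1\ge3$ agents, and $N$ is known to all of them. On each day $s=1,2,\dots$ every agent goes to restaurant A or to restaurant B. The number $Y_s$ who went to A is then announced. There is no other communication, and the agents have no names that they could use to divide up roles.

We represent all the random numbers of agent $i$ by one private \emph{seed} $u_i$. The seeds are independent and uniform on $[0,1]$. A \emph{strategy} is a sequence of measurable functions $\sigma_s$ with values in $\{0,1\}$, the same for all agents, where $1$ stands for A. Thus
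\begin{equation}
Y_s=\sum_{i=1}^N\sigma_s(u_i;Y_1,\dots,Y_{s-1}).
\end{equation}
An agent's past choices and payoffs are functions of her seed and the announcements, so this allows unlimited memory. We put
\begin{equation}
T=\min\{s:\ Y_s=M\text{ or }M+1\},\qquad
\delta_N(t)=\inf_\sigma\,\Prob(T>t).
\end{equation}
A public random signal would not lower $\delta_N(t)$, since one can condition on it.

\begin{theorem}
Let $q=q(N)$. There is a constant $C_q$, depending only on $q$, such that the following hold for integers $t\ge3$.

(a) If $t\le N$, there is a strategy with
\begin{equation}
\Prob(T>t+16q\ln\ln N)\le\exp\Big[-\frac{q-1}{2}\,t\ln t+C_q\,t\ln\ln t\Big].
\label{eq:upper}
\end{equation}

(b) If $N\ge C_q$, there is a single strategy with $\E T\le C_q\ln\ln N$ for which $\Prob(T>t)$ is at most the right side of Eq.~(\ref{eq:upper}) for all $t$ with $(\ln\ln N)^2\le t\le N$.

(c) For every strategy,
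\begin{equation}
\Prob(T>t)\ge\exp\Big[-\frac{q-1}{2}\,t\ln t-C_q\,t\ln\ln t\Big].
\label{eq:lower}
\end{equation}
\end{theorem}

In particular, fix $\alpha>0$, and let $N\to\infty$ through values with $q(N)=q$. By (b) and (c), the least $t$ with $\delta_N(t)\le N^{-\alpha}$ is
\begin{equation}
\Big[\frac{2\alpha}{q-1}+o(1)\Big]\frac{\ln N}{\ln\ln N}.
\label{eq:time}
\end{equation}
Table \ref{table1} lists the commonest cases. The odd $N$ with $q(N)>j$ have density at most $2/j$ among the odd numbers, so bounded values of $q$ cover all but an arbitrarily small fraction of them. From now on, the constants implied by $\OO(\cdot)$ depend at most on $q$.

\begin{table}[ht]
\caption{The first values of $q(N)$, and the coefficient in Eq.~(\ref{eq:time}) for $\alpha=1$.}
\centering
\begin{tabular}{|c|c|c|c|}
\hline\hline
$q$ & fraction of odd $N$ & example of $N$ & $2/(q-1)$\\
\hline
3 & 1/3 & 2001 & 1\\
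4 & 1/3 & 2003 & 2/3\\
5 & 1/5 & 1993 & 1/2\\
6 & 1/15 & 1999 & 2/5\\
\hline
\end{tabular}
\label{table1}
\end{table}

For comparison, consider first the simplest strategies. Suppose that on each day the agents choose independently, with probabilities that depend only on the announcements and on the restaurant the agent visited the day before. This includes the win-stay-lose-shift rules of \cite{reents,dsc,sd}. We claim that then
\begin{equation}
\Prob(T>t)\ge120^{-t}.
\label{eq:wsls}
\end{equation}

Until the split is reached, on each day some $b\ge M+2\ge3$ agents use the same probabilities. Let $p\le1/2$ be their probability for the less likely restaurant, and let $B$ be the number of them who go there. If $bp\le1$, then $B=0$ with probability at least $(1-1/b)^b\ge8/27$, and the split is missed. Otherwise $bp(1-p)\ge2/3$. Take an independent copy $B'$ of $B$, and put $Z=(B-B')^2$. Then $\E Z\ge4/3$ and $\E Z^2\le3(\E Z)^2+\E Z$, and the Paley--Zygmund inequality gives $\Prob(Z>1)\ge1/60$. Hence $B$ avoids any given pair of consecutive integers with probability at least $1/120$. Conditioning on the choices of the other agents proves Eq.~(\ref{eq:wsls}).

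\section{A strategy that rarely fails}
\label{sec3}

Any set of agents whose members know that they belong to it can be \emph{counted} in one day: its members go to A, and all others go to B. By a \emph{group} we mean such a set whose size is publicly known. Whenever a choice among groups is needed below, it is made by a fixed rule from the announcements.

The agents first make many small groups of a common size $g<q$. They then make one large group whose size is a multiple of $g$, and is close to $M$. Since $g$ divides $M$ or $M+1$, the small groups can fill the gap exactly. The dominant risk is that the small groups cannot be broken below size $q$. A group of $q$ agents tossing coins fails to break with probability $2^{1-q}$, so the aim is to test as many groups per day as possible.

\subsection{Testing many groups together}

We use the following result \cite{lind,cm}. For each $\nu\ge1$ there is a $0/1$ matrix $W$ with $2^\nu-1$ rows and $k=\nu2^{\nu-1}$ columns such that $c\mapsto Wc$ is one-to-one on $\{0,1\}^k$.

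\begin{lemma}
\label{lem:weigh}
Take $k=\nu2^{\nu-1}$ disjoint groups of the same size $b\ge2$, and let each member hold a private bit. Let $c_i$ be the number of ones in group $i$, and call the group mixed if $0<c_i<b$. For any integer $j\ge1$, all the $c_i$ can be made public in at most $2^\nu+\lceil2j\log_2(kb)\rceil+1$ days, with $k$ further days needed only if more than $j$ groups are mixed.
\end{lemma}

\begin{proof}
There are at most $(kb)^{2j}$ nonzero vectors modulo $b$ with at most $2j$ nonzero entries. A random $0/1$ row annihilates any one of them modulo $b$ with probability at most $1/2$. So there is a $0/1$ matrix $W'$ with $\lceil2j\log_2(kb)\rceil+1$ rows that annihilates none of them. The agents find $Wc$ and $W'c$ by counting, using one day per row.

Let $X$ be the set of vectors in $\{0,\dots,b\}^k$ with at most $j$ entries outside $\{0,b\}$. At most one element of $X$ fits the counts. Indeed, two that fit are congruent modulo $b$, by the choice of $W'$. Their difference is then $b$ times a difference of two $0/1$ vectors, and it vanishes by the choice of $W$.

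Suppose that $\hat c\in X$ fits. One more day is used to count the agents who contradict it. These are the agents holding $1$ in a group with $\hat c_i=0$, and those holding $0$ in a group with $\hat c_i=b$. If there are none, then $c\in X$, and so $c=\hat c$. If there are some, or if no element of $X$ fits, then $c\notin X$. In that case the $c_i$ are counted one at a time.
\end{proof}

\subsection{The four stages}

We now prove part (a). We may assume that $t$ is large in terms of $q$, since otherwise Eq.~(\ref{eq:upper}) holds trivially for a large $C_q$. Put
\begin{equation}
L=\lceil\log_2t\rceil,\qquad w=t/L^4 .
\end{equation}
Let $k=\nu2^{\nu-1}$ be the largest number of this form not exceeding $w/(4L^6)$. Then $k\ge w/(16L^6)$, and so $\log_2t-\OO(\ln\ln t)\le\nu\le L$. Stages 1, 2 and 4 consist of \emph{trials}. A trial that fails is repeated with fresh random numbers.

\emph{Stage 1.} Each agent joins a set $S$ with probability $w/N$, and $S$ is counted. The trial succeeds if $w/2\le|S|\le2w$. The next two stages divide $S$ into smaller and smaller groups, so together they make fewer than $2w$ divisions.

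\emph{Stage 2.} While some group in $S$ has more than $L^3$ members, they toss fair coins, and the heads are counted. The trial succeeds if both faces occur, and the group is then divided into heads and tails.

\emph{Stage 3.} While there are $k$ groups of a common size $b\ge q$, the agents play a \emph{round}. The members of $k$ such groups toss fair coins, Lemma \ref{lem:weigh} is applied with $j=\lfloor k/L^3\rfloor$, and each mixed group is divided into heads and tails.

When this stage ends, the groups of sizes between $q$ and $L^3$ contain at most $kL^6\le w/4$ agents. So for some $g<q$, the groups of size $g$ contain at least $w/(4q)$ agents. By the definition of $q$, there is a multiple $M^*$ of $g$ in $\{M,M+1\}$.

\emph{Stage 4.} The agents outside $S$ build a group $V$, starting from the empty set. They keep the deficit $z=M^*-|V|$ nonnegative and divisible by $g$. While $z>w/(4q)$, they make the following trial. Each agent outside $S\cup V$ independently joins at most one of $2g-1$ new sets, with probabilities chosen so that each set has mean size
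\begin{equation}
\mu=(z-z^{2/3})/g .
\end{equation}
This is possible because at least $z+M-2w$ agents are available, while
\begin{equation}
(2g-1)\mu\le z+(1-1/q)(M+1)\le z+M-2w
\end{equation}
for large $t\le N$. The new sets are counted, and the trial succeeds if all their sizes are within $z^{2/3}/g$ of $\mu$.

The Erd\H{o}s--Ginzburg--Ziv theorem \cite{egz} says that among any $2g-1$ integers there are $g$ whose sum is divisible by $g$. After a successful trial, $g$ sets with this property are added to $V$. Their total size lies between $z-2z^{2/3}$ and $z$. The new deficit is thus a nonnegative multiple of $g$, and is at most $2z^{2/3}\le z^{3/4}$. So this stage needs at most $4\ln\ln N$ successful trials.

On the last day, $V$ and $z/g$ of the groups of size $g$ go to A. The attendance is exactly $M^*$.

\subsection{The probability of delay}

Each trial lasts at most $2q$ days. Given the past, it fails with probability at most $2^{-L^3}$. This is clear in Stage 2. In Stages 1 and 4, the Chernoff bound gives the smaller values $2e^{-w/8}$ and $4q\exp[-z^{1/3}/(3q)]$. The number of successful trials is at most
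\begin{equation}
1+2w+4\ln\ln N\le F,\qquad\text{where } F=\lceil t/L+4\ln\ln N\rceil .
\end{equation}
If there are more than $2F$ trials, at least $F$ of the first $2F$ have failed. This has probability at most $4^F2^{-L^3F}\le\exp(-qt\ln t)$. Otherwise the trials take at most $4qF$ days.

Now consider Stage 3. As $kb\le t$, a round takes at most
\begin{equation}
\kappa=2k/\nu+3k/L^2
\end{equation}
days, apart from the $k$ further days of Lemma \ref{lem:weigh}. Those are spent only when more than $k/L^3$ groups get divided, so over the whole stage they add up to at most $2wL^3=2t/L$. Allow $R=\lfloor(t-5qt/L)/\kappa\rfloor$ rounds. If neither allowance is exceeded,
\begin{equation}
T\le R\kappa+2t/L+4qF+1\le t+16q\ln\ln N .
\end{equation}

In $R$ rounds the number of tests of groups is
\begin{equation}
Rk=\tfrac12\,t\log_2t+\OO(t\ln\ln t).
\end{equation}
Given the earlier tests, each finds its group unmixed with probability at most $2^{1-q}$. Fewer than $2w$ tests can find a mixed group. Summing over their possible positions, the probability that Stage 3 lasts more than $R$ rounds is at most
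\begin{equation}
(Rk)^{2w}\,2^{-(q-1)(Rk-2w)}=\exp\Big[-\frac{q-1}{2}\,t\ln t+\OO(t\ln\ln t)\Big].
\end{equation}
This proves part (a).

For part (b), choose a constant $\tau_0\ge3$ such that the bound just proved is at most $1/2$ for all $t\ge\tau_0$, and let $N\ge\tau_0$ be large. The agents run the strategy again and again, independently. The $i$-th run uses $\tau_i=\min(N,\lceil\tau_0e^{\sqrt i}\rceil)$ in place of $t$, and is given exactly $\tau_i+\lceil16q\ln\ln N\rceil$ days. It is needed with probability at most $2^{1-i}$, so $\E T=\OO(\ln\ln N)$.

Let $(\ln\ln N)^2\le t\le N$, and let $J$ runs be complete by day $t$. Then $J\le\ln^2t$, and the terms $\lceil16q\ln\ln N\rceil$ account for only $\OO(\sqrt t\ln^2t)$ days. Hence $\tau_1+\dots+\tau_{J+1}\ge t/2$, which gives $\sqrt J\ge\frac12\ln t$. The last $\lfloor\sqrt J\rfloor$ complete runs have $\tau_i$ within a constant factor of $\tau_{J+1}$, so $\tau_{J+1}=\OO(t/\ln t)$. Therefore $t'=\tau_1+\dots+\tau_J$ equals $t-\OO(t/\ln t)$. By convexity,
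\begin{equation}
\sum_{i\le J}\tau_i\ln\tau_i\ge t'\ln(t'/J)\ge t\ln t-\OO(t\ln\ln t).
\end{equation}
Multiplying the bounds (\ref{eq:upper}) for the $J$ runs, and enlarging $C_q$, proves part (b).

\section{No strategy does better}
\label{sec4}

We show that under any strategy, with probability at least that in Eq.~(\ref{eq:lower}),
\begin{equation}
Y_s\equiv0\ \text{ or }\ N\pmod q\qquad\text{for all }s\le t.
\label{eq:cong}
\end{equation}
This proves part (c). Indeed $M+(M+1)=N$, and $q$ divides neither term, so neither term is congruent to $0$ or to $N$.

Suppose for a moment that $q$ divides $N$. One way for (\ref{eq:cong}) to hold is that $q$ fixed blocks of agents contribute equally to the attendance on every day. That can cost a power of $N$ per day, which is far too much. It is enough, however, that \emph{some} division into blocks has this property. We shall see that the freedom to choose the division cancels all the dependence on $N$.

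\subsection{Reduction to a multiple of $q$}

Put $d=t+1$, and number the coordinates of $\Z^d$ from $0$ to $t$. A \emph{scheme} is a measurable map $x(u;a)\in\{0,1\}^d$, defined for seeds $u$ and for $a\in\Z^d$, with two properties. Its coordinate $0$ equals $1$, and its coordinate $s\ge1$ depends on $a$ only through $a_1,\dots,a_{s-1}$. For a scheme and $qn$ independent seeds, let $G$ be the event that
\begin{equation}
\sum_{i=1}^{qn}x(u_i;a)=qa\qquad\text{for some }a\in\Z^d .
\label{eq:G}
\end{equation}
Such an $a$ is determined one coordinate after another. It is therefore unique, and is a symmetric function of the seeds.

Write $N=qn+r$ with $0\le r<q$. Here $n\ge1$, since $q\le M+2\le N$. Fix a strategy, extended in any way to impossible attendances. For a sequence $y$ of attendances, write $y_{<s}$ for $(y_1,\dots,y_{s-1})$. Define $\omega_1,\dots,\omega_t$ in turn: $\omega_s$ is the more likely value of $\sigma_s(u;y_{<s})$, given that $\sigma_j(u;y_{<j})=\omega_j$ for all $j<s$, with ties going to $0$. Then $\omega_s$ depends only on $y_{<s}$. For fixed $y$, a random seed makes all of these $t$ choices with probability at least $2^{-t}$.

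Given $a$, define $y$ recursively by
\begin{equation}
y_s=qa_s+r\,\omega_s(y_{<s}),
\end{equation}
and let coordinate $s\ge1$ of $x(u;a)$ be $\sigma_s(u;y_{<s})$. This defines a scheme. Suppose that $G$ holds for the first $qn$ agents, and take the corresponding $a$ and $y$. With conditional probability at least $2^{-rt}$, the other $r$ seeds all make the choices $\omega_s$ along $y$. Induction on $s$ then gives $Y_s=y_s$, and (\ref{eq:cong}) holds. Thus
\begin{equation}
\Prob(T>t)\ge2^{-qt}\,\Prob(G).
\label{eq:reduce}
\end{equation}

\subsection{From the probability to an entropy}

Now run a scheme with only $n$ independent seeds. Their \emph{record} is the unique $a\in\Z^d$ with $a=\sum_{i\le n}x(u_i;a)$. Write $x_i=x(u_i;a)$. The record is symmetric in the seeds, so the vectors $x_1,\dots,x_n$ are exchangeable. With $H$ the Shannon entropy in natural units, define
\begin{equation}
D_j=\det\Big(I+\frac1d\sum_{i\le j}x_ix_i^{\top}\Big),\qquad
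\Phi=H(a)-\frac12\,\E\ln\frac{D_n}{n}.
\end{equation}
Note that $1\le D_1\le\dots\le D_n$. We need the following inequality, which is proved in the Appendix.

\begin{lemma}
\label{lem:anti}
Let $q\ge2$ and $n\ge1$. Let $x_1,\dots,x_{qn}\in\{0,1\}^d$ all have coordinate $0$ equal to $1$, and put $D=\det(I+d^{-1}\sum_ix_ix_i^{\top})$. Let $\beta$ be the probability that a uniformly random division of these vectors into $q$ blocks of size $n$ gives $q$ equal sums. Then $\beta\le e^{\OO(d)}(n/D)^{(q-1)/2}$.
\end{lemma}

\begin{lemma}
\label{lem:sym}
For every scheme, and all $n\ge1$ and $q\ge2$,
\begin{equation}
-\ln\Prob(G)\le(q-1)\,\Phi+\OO(d).
\label{eq:sym}
\end{equation}
In particular, $\Phi\ge-Cd$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $p(a)$ be the law of the record of $n$ seeds. Define a law $Q$ for $qn$ seeds as follows. Draw $a$ from $p$, and then draw $q$ consecutive blocks of $n$ seeds independently, each conditioned to have record $a$. Under $Q$, Eq.~(\ref{eq:G}) holds with this $a$. The density of $Q$ with respect to independent seeds is $p(a)^{1-q}$ where all the blocks have the same record $a$, and is zero elsewhere.

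Average this density over all permutations of the seeds. Since the solution $a$ of Eq.~(\ref{eq:G}) is symmetric, the average is
\begin{equation}
\psi=\beta\,p(a)^{1-q}
\end{equation}
on the part of $G$ where $p(a)>0$, and is zero elsewhere. Here $\beta$ is the quantity in Lemma \ref{lem:anti} for the $qn$ vectors $x(u_i;a)$. Symmetric functions have the same mean under $Q$ as under the density $\psi$. Hence $\E_Q(1/\psi)=\Prob(\psi>0)\le\Prob(G)$, and Jensen's inequality gives
\begin{equation}
-\ln\Prob(G)\le\E_Q\ln\psi=(q-1)H(a)+\E_Q\ln\beta .
\end{equation}
The determinant $D$ in Lemma \ref{lem:anti} is at least the determinant $D_n$ of the first block. Under $Q$ that block consists of $n$ independent uniform seeds. This gives Eq.~(\ref{eq:sym}). The last statement follows on taking $q=2$, since $\Prob(G)\le1$.
\end{proof}

\subsection{The entropy of the record}

By Eqs.~(\ref{eq:reduce}) and (\ref{eq:sym}), part (c) follows from the next lemma. Both terms of $\Phi$ can be of order $t\ln n$, but the bound on their difference does not involve $n$.

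\begin{lemma}
\label{lem:ent}
For every scheme, and all $n\ge1$ and $t\ge3$, we have $\Phi\le\frac12t\ln t+\OO(t\ln\ln t)$.
\end{lemma}

The idea is to give an observer the seeds of a small sample of the agents. She can then forecast each attendance by linear regression on the earlier ones. Afterwards we show that the sample itself told her very little.

\begin{proof}
Let $\rho=\lceil\ln t\rceil\ge2$. If $n<4\rho$, the bound $H(a)\le t\ln(n+1)$ is enough. Otherwise put $m=\lfloor n/(4\rho)\rfloor$ and $\ell=2\rho m$, so that $n/m\le8\rho$ and $\ell\le n/2$. Let
\begin{equation}
f(j)=H(a)-H(a\,|\,u_1,\dots,u_j)
\end{equation}
be the mutual information between the record and $j$ seeds.

\emph{Step 1: the error of the forecast.} Define
\begin{equation}
K=dI+\sum_{i\le m}x_ix_i^{\top},\qquad
\hat a=\sum_{i\le m}x_i+\frac{n-m}{m}\sum_{m<i\le2m}x_i,\qquad v=a-\hat a .
\end{equation}
Condition on $x_1,\dots,x_m$ and on the unordered collection of the other vectors. By exchangeability, $x_{m+1},\dots,x_{2m}$ are then a sample without replacement from that collection. So $v$ has conditional mean zero, and its conditional covariance matrix is at most $\frac{n-m}{m}\sum_{i>m}x_ix_i^{\top}$. It follows that
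\begin{equation}
\E\,v^{\top}K^{-1}v\le\frac{n^2}{m}\,\E\lambda,\qquad\text{where }\lambda=x_{m+1}^{\top}K^{-1}x_{m+1}\le1 .
\end{equation}
We bound $\E\lambda$ by a leave-one-out argument, as used for matrix sampling in \cite{cohen}. Let $K'=K+x_{m+1}x_{m+1}^{\top}$. The $m+1$ numbers $x_i^{\top}K'^{-1}x_i$, $i\le m+1$, have the same mean, and their sum is ${\rm tr}(I-dK'^{-1})\le d$. The last of them equals $\lambda/(1+\lambda)\ge\lambda/2$. Hence $\E\lambda\le2d/m$, and
\begin{equation}
\E\,v^{\top}K^{-1}v\le128\,d\rho^2 .
\label{eq:forecast}
\end{equation}

\emph{Step 2: the entropy given $2m$ seeds.} Write $K=\Lambda\Lambda^{\top}$, with $\Lambda$ lower triangular and positive on the diagonal, and put $\zeta=\Lambda^{-1}v$. Then
\begin{equation}
|\zeta|^2=v^{\top}K^{-1}v,\qquad\Lambda_{ss}^2\ge d,\qquad
\prod_{s=1}^t\Lambda_{ss}^2=\frac{\det K}{K_{00}}=\frac{d^dD_m}{d+m}.
\label{eq:chol}
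\end{equation}
Suppose that $u_1,\dots,u_{2m}$ and $a_1,\dots,a_{s-1}$ are known; recall that $a_0=n$. These determine the coordinates $0,\dots,s$ of $x_1,\dots,x_{2m}$. They therefore determine the rows $0,\dots,s$ of $\Lambda$, the numbers $\hat a_0,\dots,\hat a_s$, and $\zeta_0,\dots,\zeta_{s-1}$. So $\zeta_s=(a_s-\gamma_s)/\Lambda_{ss}$, where $\gamma_s$ and $\Lambda_{ss}$ are known.

Give each integer $j$ the weight $[1+(j-\gamma_s)^2/\Lambda_{ss}^2]^{-1}$. The weights sum to at most $1+\pi\Lambda_{ss}\le5\Lambda_{ss}$. Gibbs' inequality then gives
\begin{equation}
H(a_s\,|\,a_1,\dots,a_{s-1},u_1,\dots,u_{2m})\le\E\ln(5\Lambda_{ss})+\E\ln(1+\zeta_s^2).
\end{equation}
Sum this over $s=1,\dots,t$. By concavity and Eq.~(\ref{eq:forecast}), the last terms add up to at most $t\ln(1+128d\rho^2/t)$. Using Eq.~(\ref{eq:chol}) and $d+m\ge n/(8\rho)$, we get
\begin{equation}
H(a)-f(2m)\le\frac12\,\E\ln\frac{D_m}{n}+\frac12\,t\ln t+\OO(t\ln\rho).
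\label{eq:small}
\end{equation}

\emph{Step 3: the entropy given $\ell$ seeds.} Fix $u_1,\dots,u_\ell$. The map $a\mapsto a'=a-\sum_{i\le\ell}x(u_i;a)$ shifts each coordinate by a function of the earlier ones, and so is a bijection of $\Z^d$ with an inverse of the same form. Hence $x'(u;a')=x(u;a)$ is again a scheme. In it, the remaining $n-\ell$ seeds have the record $a'$ and the same vectors $x_i$ as before.

Apply the bound $\Phi\ge-Cd$ of Lemma \ref{lem:sym} to this scheme, and average over $u_1,\dots,u_\ell$. The determinant that appears is formed from $n-\ell\ge m$ of the vectors $x_i$. By exchangeability, the mean of its logarithm is at least $\E\ln D_m$. Thus
\begin{equation}
H(a)-f(\ell)\ge\frac12\,\E\ln\frac{D_m}{n}-Cd .
\label{eq:large}
\end{equation}

\emph{Step 4: removing the sample.} The function $f$ is convex, by the standard argument behind Han's inequalities \cite{han}. Since the seeds are independent and $a$ is symmetric in them, $f(j+1)-f(j)$ is the mutual information between $u_n$ and $(a,u_1,\dots,u_j)$, and this cannot decrease with $j$. As $f(0)=0$, we get $f(\ell)\ge\rho f(2m)$. Subtracting Eq.~(\ref{eq:large}) from Eq.~(\ref{eq:small}) now gives
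\begin{equation}
(\rho-1)f(2m)\le f(\ell)-f(2m)\le\tfrac12\,t\ln t+\OO(t\ln\rho).
\end{equation}
So $f(2m)=\OO(t)$. Substituting this in Eq.~(\ref{eq:small}), and using $D_m\le D_n$, proves the lemma.
\end{proof}

This completes the proof of the theorem.

\section{Discussion}
\label{sec5}

The time $\ln\ln N$ found in \cite{dsc} describes a typical history of the game. At fixed $q(N)$, no common strategy can turn it into a guarantee that holds with probability $1-1/N$. Memory does help, since it changes the tail from an exponential to $t^{-[(q-1)/2+o(1)]t}$. The two factors in this exponent have simple meanings. An unbroken group of $q$ agents is a coincidence worth $q-1$ bits, and about $\frac12\log_2t$ groups can be examined per day.

The proof of (\ref{eq:cong}) did not use that $N$ is odd, or that the target is near $N/2$. The bound (\ref{eq:lower}) therefore applies to reaching any prescribed attendance $Y^*$, as in the El Farol problem, with any $q\le N$ that divides neither $Y^*$ nor $N-Y^*$. For example, an even number of agents trying to send exactly one of themselves to A fail for $t$ days with probability at least $\exp[-\frac12t\ln t-\OO(t\ln\ln t)]$.

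Our result is asymptotic. The relative error in the exponent is $\OO(\ln\ln t/\ln t)$, and we claim no practical gain for a few thousand agents. The two bounds are matched only for $t\le N$ and for fixed $q$. Section \ref{sec3} uses only that every $g<q$ divides $M$ or $M+1$. So along a sequence with $q(N)\to\infty$, such as $M=j!$, a failure probability $1/N$ is reached in $o(\ln N/\ln\ln N)$ days. We have not found the true order for such $N$.

Finally, the rule of \cite{dsc} is stable against a single cheater up to the day of the perfect split, and ours is not. On most counting days A is nearly empty, and an agent would gain by going there. The lower bound of course covers stable strategies as well. It remains open whether a strategy in which nobody can improve her next day's payoff can have a tail that is faster than exponential. By Eq.~(\ref{eq:wsls}), its agents would have to remember more of their own past than the last restaurant they visited.

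\appendix*
\section{}

Here we prove Lemma \ref{lem:anti}. The use of Fourier inversion and H\"older's inequality follows the approach to Hal\'asz-type bounds \cite{halasz} taken by Ferber, Jain and Zhao \cite{fjz}, who partition the vectors into sets of large rank. We average over all linearly independent subsets instead, which allows for directions that occur with very different frequencies.

Put each vector independently into one of $q$ blocks, uniformly at random, and let $P$ be the probability that the block sums are equal. Because of coordinate $0$, equal sums force equal sizes. So Stirling's formula gives
\begin{equation}
\beta=P\,\frac{q^{qn}(n!)^q}{(qn)!}\le\OO(n^{(q-1)/2})\,P .
\label{eq:a1}
\end{equation}
Equal sums prescribe the values of the first $q-1$ block sums. Fourier inversion gives
\begin{equation}
P\le\int\prod_i\phi(\Theta x_i)\,d\Theta,\qquad
\phi(\theta)=\frac1q\Big|1+\sum_{j=1}^{q-1}e^{2\pi{\rm i}\theta_j}\Big| ,
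\label{eq:a2}
\end{equation}
where $\Theta$ is a $(q-1)\times d$ matrix with independent entries, uniform modulo $1$. For $\theta\in[-\frac12,\frac12]^{q-1}$ we have
\begin{equation}
1-\phi(\theta)^2\ge\frac{2}{q^2}\sum_j(1-\cos2\pi\theta_j)\ge\frac{16|\theta|^2}{q^2}.
\end{equation}
Hence $\phi(\theta)\le\exp(-8|\theta|^2/q^2)$, and for every $p>0$,
\begin{equation}
\int\phi(\theta)^{1/p}\,d\theta\le(q^2p)^{(q-1)/2}.
\label{eq:a3}
\end{equation}

Let $\mathcal I$ be the family of index sets $U$, including the empty one, for which the vectors $x_i$, $i\in U$, are linearly independent. For $U\in\mathcal I$, the variables $\Theta x_i$, $i\in U$, are independent and uniform modulo $1$, because all their nontrivial joint Fourier coefficients vanish. Let $p_i$ be the fraction of the sets in $\mathcal I$ that contain $i$. Then $p_i>0$ and $\sum_ip_i\le d$. Also
\begin{equation}
\prod_i\phi(\Theta x_i)=\prod_{U\in\mathcal I}\Big[\prod_{i\in U}\phi(\Theta x_i)^{1/p_i}\Big]^{1/|\mathcal I|}.
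\end{equation}
H\"older's inequality, with Eqs.~(\ref{eq:a2}) and (\ref{eq:a3}), now gives
\begin{equation}
P\le\prod_i\Big[\int\phi^{1/p_i}\,d\theta\Big]^{p_i}\le\Big[q^{2d}\prod_ip_i^{\,p_i}\Big]^{(q-1)/2}.
\label{eq:a4}
\end{equation}

The entropy of a uniformly chosen $U\in\mathcal I$ is at most the sum of the entropies of the indicators of $i\in U$. So $\ln|\mathcal I|\le\sum_ip_i\ln(e/p_i)$, which gives $\prod_ip_i^{\,p_i}\le e^d/|\mathcal I|$.

Lastly, $D$ is the sum, over all index sets $U$, of the Gram determinants of the vectors $x_i/\sqrt d$, $i\in U$. Such a determinant vanishes unless $U\in\mathcal I$. It is at most $1$ by Hadamard's inequality, since these vectors have length at most $1$. So $D\le|\mathcal I|$, and Eq.~(\ref{eq:a4}) becomes
\begin{equation}
P\le\big[(eq^2)^d/D\big]^{(q-1)/2}.
\end{equation}
Together with Eq.~(\ref{eq:a1}), this proves Lemma \ref{lem:anti}.

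\end{document}
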